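# SHARP MODULI OF CONTINUITY FOR DIRECT SEARCHES WITH POLL SETS OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vicente and Custódio proved that two Rockafellar derivatives, $f_R^\circ$ and the upper subderivative $f^\uparrow$, are nonnegative along the refining directions of a direct search, provided that the function is directionally Lipschitzian and its values converge to the value at the limit point. We study how far the Lipschitz modulus can be relaxed to a concave modulus $\omega$ in dimension $n\ge2$, for methods that evaluate a bounded number of points per iteration, all at the polling scale.

For $f_R^\circ$ the dividing line is $\int_0^1 t^{n-2}\omega(t)^{1-n}\,dt=\infty$, which is Osgood's condition when $n=2$. If it holds, the conclusion remains true almost surely, in all directions, at some limit point of a simple randomized method, and at the limit of LTMADS when its iterates converge. If it fails, every method that sees only acceptances and rejections can be made to stall at a nonstationary point, with probability arbitrarily close to one.

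For $f^\uparrow$, every non-Lipschitz modulus admits a counterexample against each deterministic method. In the plane, one function with that modulus defeats, from an open set of initial data, all methods that only poll, use uniformly positive spanning sets, and keep their directions and step size after a success. These methods may be randomized.

**Keywords:** Direct-search methods, Rockafellar directional derivatives, modulus of continuity, Osgood condition, lower bounds.

**AMS Subject Classification:** 90C30, 90C56, 49J52.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $n\ge2$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. A closed feasible region can be absorbed into $f$ by the extreme barrier. Our question is how much regularity directional direct-search methods (DSM) need in order to find stationary points.

Audet and Dennis [4] showed that the Clarke derivative of a Lipschitz function is nonnegative along refining directions. Vicente and Custódio [11] extended this analysis using the calculus of Rockafellar [10]. Write $x'\to_f x$ when $x'\to x$ and $f(x')\to f(x)$, and let

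$$f_R^\circ(x;v)=\limsup_{x'\to_f x,\ t\downarrow0}\frac{f(x'+tv)-f(x')}{t},$$

$$f^\uparrow(x;v)=\lim_{\eta\downarrow0}\ \limsup_{x'\to_f x,\ t\downarrow0}\ \inf_{\|v'-v\|\le\eta}\frac{f(x'+tv')-f(x')}{t}.$$

Replacing the infimum by a supremum defines $f^{\circ\circ}(x;v)$, so that $f^\uparrow\le f_R^\circ\le f^{\circ\circ}$.

Suppose that a refining subsequence satisfies $x_k\to_f x_*$ and that $v$ is a refining direction. The proof of [11, Theorem 4.1] gives $f^{\circ\circ}(x_*;v)\ge0$ without any regularity. If $f$ is *directionally Lipschitzian* with respect to $v$, meaning $f^{\circ\circ}(x_*;v)<+\infty$, the three derivatives coincide and hence are all nonnegative.

We measure the distance from this hypothesis by a modulus of continuity $\omega$. The two smaller derivatives then behave differently. The derivative $f_R^\circ$ is governed by the condition

$$\int_0^1\Big(\frac{t}{\omega(t)}\Big)^{n-1}\frac{dt}{t}=+\infty. \tag{O}$$

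For $\omega(t)=t\log^a(1/t)$ near zero, (O) means $a\le1/(n-1)$. Thus the log-Lipschitz modulus satisfies it in the plane but not in $\mathbb R^3$.

Our results are the following. The negative ones concern methods that sample a bounded number of points at the polling scale.

1. Under (O), the conclusion $f_R^\circ(x_*;\cdot)\ge0$ extends to *directionally $\omega$-continuous* functions, which include the directionally Lipschitzian ones. It holds almost surely at some limit point of a method with random orthogonal bases, and at the limit of a convergent run of LTMADS (Theorems 4.1 and 4.2). As in [11], the function values must converge to $f(x_*)$. Density of the refining directions is not assumed.
2. If (O) fails, so does this conclusion, for every method that uses only acceptances and rejections (Theorem 5.1). For deterministic methods with full access to function values we lose one logarithm in the test, which does not change the critical exponent $1/(n-1)$ (Theorem 5.2).
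3. The conclusion $f^\uparrow(x_*;\cdot)\ge0$ fails for every non-Lipschitz modulus. We prove this for deterministic methods in every dimension (Theorem 6.1). In the plane we also prove it for a class of possibly randomized methods without step expansion (Theorem 6.2).

The closest earlier example known to us is due to Riis, Ehrhardt, Quispel, and Schönlieb [9, Section 3.3]. They show that their convergence theorem for Itoh–Abe methods with a dense sequence of directions fails for merely continuous functions. Audet [1] established the tightness of the theory of pattern search, and Huang and Zhang [6] analyzed the failure of DSM that poll too few random directions. Audet, Bouchet, and Bourdin [2] refuted the step identification claim of [11] with an example in which $f(x_k)\not\to f(x_*)$. That mechanism is absent here, since all our counterexamples are continuous. The covering step of the same authors [3] samples a ball of fixed radius densely and is therefore not subject to our lower bounds. We know of no earlier threshold for DSM in terms of the modulus of continuity.

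Sections 2 and 3 introduce the methods and the function classes. Section 4 contains the positive results. The lower bounds for $f_R^\circ$ and $f^\uparrow$ are in Sections 5 and 6, and Section 7 lists what remains open. An estimate on descent paths is deferred to an appendix.

## 2. Algorithmic framework

We work in the setting of [11]. The function $\rho$ is either zero or a *forcing function*, that is, positive and nondecreasing with $\rho(t)/t\to0$ as $t\downarrow0$.

**Algorithm 2.1.** Choose $x_0$ with $f(x_0)<+\infty$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$. For $k=0,1,\dots$:

1. Evaluate finitely many search points (possibly none), and then the poll points $x_k+\alpha_kd$, for $d$ in a finite set $D_k$. Stop at the first point whose value is below $f(x_k)-\rho(\alpha_k)$.
2. If there is such a point, accept it as $x_{k+1}$ and take $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. The iteration is *successful*.
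3. Otherwise set $x_{k+1}=x_k$ and take $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

A *refining subsequence* is a subsequence of unsuccessful iterates along which $\alpha_k\to0$. The limits of its normalized poll directions are *refining directions*. Two instances will be used for the positive results.

**The retained-basis method.** There is no search step, $\rho$ is a forcing function, and the step size is updated by fixed factors. The poll set is $D_k=[Q_k\ \ {-Q_k}]$, polled in this order, with $Q_k$ orthogonal. After a success, $Q_{k+1}=Q_k$. Initially, and after each unsuccessful iteration, the matrix is drawn independently from the uniform distribution on the orthogonal group. This is a version of the method tested in [11, Section 6], with the idea of retaining directions borrowed from [4].

**LTMADS** [4]. We take the version with $2n$ directions and no search step. Here $\rho=0$, $\alpha_0=1$, and $\alpha_k$ is always of the form $4^{-\ell}$ and is divided by $4$ at unsuccessful iterations. For each $\ell\ge0$ a vector $b(\ell)$ is drawn once, independently. It is uniform among the integer vectors with one entry $\pm2^\ell$ and all other entries smaller in absolute value. Whenever $\alpha_k=4^{-\ell}$, the set $D_k$ contains $b(\ell)$ and all poll steps have length in $[2^{-\ell},\sqrt n\,2^{-\ell}]$. If the iterates are bounded, then $\liminf\alpha_k=0$.

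Most of our lower bounds depend only on how a method behaves on the zero function, where all iterations are unsuccessful. Let $Y$ be the (possibly random) set of points other than $x_0$ evaluated in that run.

**Assumption 2.1.** *There are constants $m\in\mathbb N$ and $R>0$ such that, with $R_\ell=2^{-\ell}R$, the set $Y$ lies in the closed ball of radius $R$ about $x_0$ and has at most $m$ points in each shell*

$$S_\ell=\{y:\ R_{\ell+1}<\|y-x_0\|\le R_\ell\},\qquad \ell\ge0.$$

By enlarging $R$ and $m$ we may suppose that $R$ is a power of two. The assumption holds if each iteration evaluates a bounded number of points, at distances from $x_k$ between two fixed positive multiples of $\alpha_k$ (or of $\sqrt{\alpha_k}$).

We call a method *value-blind* if its choices depend on $f$ only through which earlier trial points were accepted. It may be adaptive and randomized. Both instances above are value-blind and satisfy Assumption 2.1.

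## 3. Moduli of continuity

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is strictly increasing and subadditive, and $\omega(\lambda t)\ge\lambda\omega(t)$ for $\lambda\in[0,1]$. It is *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\downarrow0$. We write $f\in C^\omega$ if $f$ is finite and $|f(x)-f(y)|\le L\omega(\|x-y\|)$ for some $L$ and all $x,y$.

**Definition 3.1.** *The function $f$ is directionally $\omega$-continuous at $x$ if $f(x)$ is finite and, for some $u\in\mathbb R^n$,*

$$\limsup_{x'\to_f x,\ t\downarrow0,\ u'\to u}\frac{f(x'+tu')-f(x')}{\omega(t)}<+\infty.$$

For $\omega(t)=t$ this says that $f$ is directionally Lipschitzian with respect to some vector. In general the class contains the sum of any such function and any function in $C^\omega$. It therefore allows jumps, as well as feasible regions whose hypertangent cone has nonempty interior.

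The angular accuracy required of a poll direction at step length $\alpha$ will be measured by

$$\theta(\alpha)=\omega^{-1}(\alpha)/\alpha\in(0,1].$$

This function is nondecreasing. It tends to zero with $\alpha$ exactly when $\omega$ is non-Lipschitz.

**Proposition 3.1.** *Let $c>0$ and $q\in(0,1)$. Then (O) holds if and only if $\sum_{\ell\ge0}\theta(cq^\ell)^{n-1}=\infty$.*

**Proof:** By monotonicity, the series diverges if and only if $\int_0\theta(\alpha)^{n-1}d\alpha/\alpha$ does. Put $r(t)=t/\omega(t)=\theta(\omega(t))$ and substitute $\alpha=\omega(t)$. Since $d\alpha/\alpha=dt/t-dr/r$,

$$\int_{\omega(s)}^{\omega(1)}\theta(\alpha)^{n-1}\frac{d\alpha}{\alpha}=\int_s^1r(t)^{n-1}\frac{dt}{t}-\frac{r(1)^{n-1}-r(s)^{n-1}}{n-1}.$$

The last term stays bounded as $s\downarrow0$. ■

## 4. Results for directionally $\omega$-continuous functions

We first show that a negative value of $f_R^\circ$ produces a cap of descent directions, which may shrink with the step size. Let

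$$N(x;\delta)=\{x':\ \|x'-x\|<\delta,\ f(x')<f(x)+\delta\}.$$

**Proposition 4.1.** *Let $f$ be directionally $\omega$-continuous at $x$, and let $f_R^\circ(x;v)<0$ for some $v$. Then there are $c,\delta>0$, $\epsilon\in(0,1)$, and unit vectors $p(\alpha)$, continuous in $\alpha>0$, such that*

$$f(x'+td)\le f(x')-ct$$

*whenever $x'\in N(x;\delta)$, $0<\alpha\le t<\delta$, and $\|d-p(\alpha)\|\le\epsilon\,\theta(\epsilon\alpha)$.*

**Proof:** We may take $\|v\|=1$. By lower semicontinuity, and after rescaling the vector $u$ of Definition 3.1, there are $c_0,L,\delta_0>0$ such that

$$f(x'+\tau v)\le f(x')-c_0\tau,\qquad f(x'+\tau u')\le f(x')+L\omega(\tau)$$

for $x'\in N(x;\delta_0)$, $0<\tau<\delta_0$, and $\|u'-u\|\le1$. Choose $\epsilon\in(0,1/2]$ with $4L\epsilon\le c_0$ and $4\epsilon\|u\|\le1$. Set

$$\delta=\delta_0/3,\quad \eta=2\epsilon\,\theta(\epsilon\alpha),\quad \nu=\|v+\eta u\|\in[\tfrac12,\tfrac32],\quad p(\alpha)=(v+\eta u)/\nu.$$

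If $\|d-p(\alpha)\|\le\eta/2$, then $\nu d=v+\eta u'$ with $\|u'-u\|\le1$. Hence $td=\tau v+\tau\eta u'$, where $\tau=t/\nu\in[t/2,2t]$. Since $\alpha\le2\tau$,

$$\tau\eta\le2\epsilon\tau\,\theta(2\epsilon\tau)=\omega^{-1}(2\epsilon\tau).$$

For $x'\in N(x;\delta)$, the point $x'+\tau v$ lies in $N(x;\delta_0)$. Applying the two inequalities in turn gives

$$f(x'+td)\le f(x')-c_0\tau+2L\epsilon\tau\le f(x')-c_0t/4.\qquad■$$

Both the limit point and its descent direction may depend on the random draws, so we reduce to countably many caps in advance. Let $Z$ be the set of points at which the hypotheses of Proposition 4.1 hold. For $z\in Z$, fix $c_z,\delta_z,\epsilon_z,p_z$ as in that proposition, and define the open set

$$O_z=\{(x,t)\in\mathbb R^{n+1}:\ \|x-z\|<\delta_z/2,\ t<f(z)+\delta_z\}.$$

By Lindelöf's theorem, there is a countable $Z_0\subset Z$ such that the sets $O_z$, $z\in Z_0$, cover $\{(z,f(z)):z\in Z\}$.

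**Theorem 4.1.** *Let (O) hold. Assume that $\{x:f(x)\le f(x_0)\}$ is bounded and that $f$ is directionally $\omega$-continuous at each of its points. Then, almost surely, the retained-basis method has a refining subsequence whose limit $x_*$ satisfies*

$$f(x_*)<\lim_kf(x_k)\qquad\text{or}\qquad f_R^\circ(x_*;v)\ge0\ \text{ for all }v\in\mathbb R^n.$$

The first alternative is the one excluded by hypothesis in [11, Theorems 4.1 and 4.2]. It cannot occur when $f$ is continuous.

**Proof:** The level set is compact, so $f$ is bounded below. The sum of $\rho(\alpha_k)$ over successful iterations is therefore finite. Together with the update rule, this gives $\alpha_k\to0$, and infinitely many iterations are unsuccessful.

Let $k_\ell$ be the index following the $\ell$-th unsuccessful iteration. Put $y_\ell=x_{k_\ell}$ and $a_\ell=\alpha_{k_\ell}\ge\alpha_0\beta_1^\ell$. Conditionally on the past, the first column $d_\ell$ of $Q_{k_\ell}$ is uniform on the sphere.

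Fix $z\in Z_0$ and omit the subscript $z$. Let $I_\ell$ be the indicator of the event that $(y_\ell,f(y_\ell))\in O$ and $a_\ell<\delta$. Let $E_\ell$ be the event that

$$I_\ell=1\qquad\text{and}\qquad\|d_\ell-p(a_\ell)\|\le\epsilon\,\theta(\epsilon a_\ell).$$

Suppose $E_\ell$ occurs for an $\ell$ so large that $\alpha_k<\delta$ and $\rho(\alpha_k)<c\alpha_k$ for all $k\ge k_\ell$. By Proposition 4.1, the step along $d_\ell$ is accepted at iteration $k_\ell$. It continues to be accepted while the iterate is within distance $\delta$ of $z$, because the direction is retained and the step size does not decrease. The iterates thus travel at least $\delta/2$ along $d_\ell$, and

$$f(y_{\ell+1})\le f(y_\ell)-c\delta/2.$$

Consequently only finitely many $E_\ell$ occur.

The conditional Borel–Cantelli lemma [5, Theorem 4.3.4] states that, almost surely, adapted events occur infinitely often exactly when the sum of their conditional probabilities diverges. A cap of radius $\eta\le1$ has probability at least $c_n\eta^{n-1}$, with $c_n>0$ depending only on $n$. Hence, almost surely and simultaneously for all $z\in Z_0$,

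$$\sum_\ell I_\ell\,\theta(\epsilon a_\ell)^{n-1}<\infty. \tag{1}$$

Suppose the conclusion of the theorem fails. By lower semicontinuity, every cluster point of the bounded sequence $(y_\ell,f(y_\ell))$ then has the form $(z,f(z))$ with $z\in Z$. By compactness, finitely many of the sets $O_z$, $z\in Z_0$, contain all but finitely many terms of this sequence. Let $\bar\epsilon$ be the smallest of their constants $\epsilon_z$. Adding the corresponding sums (1) gives $\sum_\ell\theta(\bar\epsilon\alpha_0\beta_1^\ell)^{n-1}<\infty$, contrary to Proposition 3.1. ■

For LTMADS we assume that the iterates converge, as is done in [4]. The proof is a quantitative form of the density argument given there.

**Theorem 4.2.** *Let (O) hold. Almost surely, LTMADS has the following property: if $x_k\to_f x_*$ and $f$ is directionally $\omega$-continuous at $x_*$, then $f_R^\circ(x_*;v)\ge0$ for all $v$.*

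**Proof:** Fix $z\in Z_0$ and put $\eta_\ell=\epsilon_z\theta(\epsilon_z2^{-\ell})$. The events

$$\big\|\,b(\ell)/\|b(\ell)\|-p_z(2^{-\ell})\,\big\|\le\eta_\ell \tag{2}$$

are independent. The point $2^{-\ell}b(\ell)$ is uniform on a grid of spacing $2^{-\ell}$ on the facets of $[-1,1]^n$, and radial projection from these facets to the unit sphere is nonexpansive. So there are $c'_n,C'_n>0$ such that (2) has probability at least $c'_n\eta_\ell^{n-1}$ whenever $\eta_\ell\ge C'_n2^{-\ell}$.

The remaining indices contribute a finite amount to the divergent series $\sum\eta_\ell^{n-1}$. By the second Borel–Cantelli lemma, almost surely (2) occurs infinitely often, for every $z\in Z_0$.

Now let $x_k\to_f x_*\in Z$. For some $z\in Z_0$, all late iterates lie in $N(z;\delta_z)$. Since $\liminf\alpha_k=0$, for every $\ell$ there is an unsuccessful iteration with $\alpha_k=4^{-\ell}$. But for large $\ell$ satisfying (2), Proposition 4.1, with $\alpha=2^{-\ell}$ and $t=4^{-\ell}\|b(\ell)\|$, shows that this iteration is successful. This is a contradiction. ■

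## 5. Lower bounds for $f_R^\circ$

In this section and in Section 6.1 we translate $x_0$ to the origin. Let $P_v$ be the orthogonal projection onto $v^\perp$. If $v$ is uniform on the unit sphere, then

$$\mathbb P\big(\|P_vy\|<\eta\|y\|\big)\le C_n\eta^{n-1}\qquad(y\in\mathbb R^n,\ \eta>0). \tag{3}$$

We write $\theta_\ell=\theta(4R_\ell)$, so that

$$\omega^{-1}(t)\le\theta_\ell\,t\qquad(0\le t\le4R_\ell). \tag{4}$$

**Theorem 5.1.** *Suppose that (O) fails, and let $\varepsilon>0$. For every value-blind method satisfying Assumption 2.1, there are a coercive $f\in C^\omega$ and a unit vector $v$ such that $f_R^\circ(x_0;v)=-1$ and, with probability at least $1-\varepsilon$, all iterations are unsuccessful.*

**Proof:** For $L\ge1$ and a unit vector $v$, let

$$f(x)=|\langle v,x\rangle-1|+L\,\omega(\|P_vx\|).$$

This function is coercive, belongs to $C^\omega$, and has $f_R^\circ(0;v)=-1$. Suppose that

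$$\|P_vy\|\ge\theta_\ell\|y\|/L\qquad\text{for all }\ell\text{ and all }y\in Y\cap S_\ell. \tag{5}$$

By (4) and concavity, $L\omega(\|P_vy\|)\ge\|y\|$, so $f(y)\ge1=f(0)$ on $Y$. With the same random draws, the run on $f$ then coincides with the run on the zero function.

Draw $v$ uniformly and independently of $Y$. By (3), condition (5) fails with probability at most $C_nmL^{1-n}\sum_\ell\theta_\ell^{n-1}$. The series converges by Proposition 3.1, so this bound is below $\varepsilon$ for large $L$. Fubini's theorem gives a fixed $v$ for which (5) fails with probability at most $\varepsilon$. ■

Theorems 4.1, 4.2, and 5.1 together give an exact criterion.

**Corollary 5.1.** *For a modulus $\omega$, the following are equivalent:*

1. *Condition (O) holds.*
2. *For every coercive $f\in C^\omega$, the retained-basis method almost surely has a limit point at which $f_R^\circ\ge0$ in all directions.*
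3. *For every coercive $f\in C^\omega$, LTMADS has probability zero of converging to a point at which $f_R^\circ$ takes a negative value.*

The values of the function in Theorem 5.1 reveal $v$. Against a deterministic method they can be hidden by a resisting oracle [8] that always answers zero. We realize these answers by McShane's extension formula [7]. Let $\bar Y=Y\cup\{0\}$.

**Proposition 5.1.** *Let Assumption 2.1 hold, let $v$ be a unit vector, and let $\Phi$ be a Lipschitz map on $\mathbb R^n$ such that, for some $L>0$,*

$$|\langle v,y-y'\rangle|\le L\,\omega(\|\Phi(y)-\Phi(y')\|)\qquad(y,y'\in\bar Y).$$

*Then there is a coercive $f\in C^\omega$ that vanishes on $\bar Y$ and satisfies*

$$f(x'')-f(x')=-\langle v,x''-x'\rangle\quad\text{whenever }\ \Phi(x'')=\Phi(x'),\ \ \|x'\|,\|x''\|\le R.$$

**Proof:** Take

$$f(x)=\inf_{y\in\bar Y}\big\{\langle v,y-x\rangle+L\,\omega(\|\Phi(x)-\Phi(y)\|)\big\}+2\max\{\|x\|-R,0\}.$$

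Then $f(x)\ge\|x\|-3R$. The functions under the infimum belong to $C^\omega$ with a common constant, so $f\in C^\omega$. For $x\in\bar Y$ they are all nonnegative, and the one with $y=x$ is zero. The last property follows from the formula. ■

**Theorem 5.2.** *Suppose that*

$$\sum_{\ell\ge0}\theta(2^{-\ell})^{n-1}\log\frac{2}{\theta(2^{-\ell})}<\infty. \tag{6}$$

*For every deterministic method satisfying Assumption 2.1, there are a coercive $f\in C^\omega$ and a unit vector $v$ such that $f_R^\circ(x_0;v)=-1$ and all iterations are unsuccessful.*

For $\omega(t)=t\log^a(1/t)$ near zero we have $\theta(\alpha)\asymp\log^{-a}(1/\alpha)$. On this scale, (6) holds exactly when (O) fails.

**Proof:** Let $\eta\in(0,1)$. For each $\ell$ and $y\in Y\cap S_\ell$, we require that $\|P_vy\|\ge3\eta\theta_\ell\|y\|$ and that

$$\|P_v(y-y')\|\ge\eta\theta_\ell\|y-y'\| \tag{7}$$

for all $y'\in Y$ with $\eta\theta_\ell\|y\|<\|y'\|\le\|y\|$. There are at most $m\log_2(4/(\eta\theta_\ell))$ such points $y'$. By (3), a uniform $v$ violates some requirement with probability at most

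$$C(n,m)\sum_\ell(\eta\theta_\ell)^{n-1}\log_2\frac{4}{\eta\theta_\ell}.$$

By (6), this is below one for small $\eta$. Fix such an $\eta$ and a $v$ meeting all the requirements.

If $\|y'\|\le\eta\theta_\ell\|y\|$, the first requirement gives $\|P_v(y-y')\|\ge2\eta\theta_\ell\|y\|$, which also implies (7). So (7) holds for every $y'\in\bar Y$ with $\|y'\|\le\|y\|$. By (4) and concavity,

$$\omega(\|P_v(y-y')\|)\ge\eta\|y-y'\|\qquad(y,y'\in\bar Y).$$

Apply Proposition 5.1 with $\Phi=P_v$ and $L=1/\eta$. The method receives only the value zero, and $f(x'+tv)-f(x')=-t$ for small $x'$ and $t$. ■

## 6. Lower bounds for the upper subderivative

A negative value of $f_R^\circ$ requires descent along parallel lines. A negative value of $f^\uparrow$ only requires descent along curves whose directions converge, and this convergence may be arbitrarily slow. We use this freedom in two ways.

### 6.1. Deterministic methods

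**Theorem 6.1.** *Let $\omega$ be any non-Lipschitz modulus. For every deterministic method satisfying Assumption 2.1, there is a coercive $f\in C^\omega$ such that $f^\uparrow(x_0;e_1)\le-1$ and all iterations are unsuccessful.*

**Proof:** We have $\theta_\ell\to0$. We will perturb the second coordinate function into a map $\Phi$ to which Proposition 5.1 applies. In this proof, subscripts $1$ and $2$ on points denote coordinates.

*Grouping the points.* Each interval $(R_{\ell+1},R_\ell)$ contains an open interval $G_\ell$, of length $R_{\ell+1}/(m+1)$, that contains no $\|y\|$ with $y\in Y$. Let $J_\ell$ be the component of $(0,\infty)\setminus\bigcup_jG_j$ immediately above $G_\ell$. The sets $Y_\ell=\{y\in Y:\|y\|\in J_\ell\}$ partition $Y$. Each has at most $2m$ points, all of norm at most $2R_\ell$.

We set $\Phi(0)=0$ and

$$\Phi(y)=y_2-a_\ell y_1-b_\ell R_\ell\qquad(y\in Y_\ell),$$

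and seek $a_\ell,b_\ell\to0$ such that

$$|\Phi(y)-\Phi(y')|\ge\theta_\ell|y_1-y_1'|\qquad\text{for }y\in Y_\ell,\ \ y'\in\{0\}\cup\bigcup_{j\ge\ell}Y_j. \tag{8}$$

*Pairs in the same group.* There are fewer than $2m^2$ such pairs in $Y_\ell$, and each excludes at most an interval of length $2\theta_\ell$ for $a_\ell$. We fix an admissible $a_\ell\in[0,4m^2\theta_\ell]$.

*Other pairs.* Choose $K\ge2$ with $K\ge2+8m^2+61m^2(1+\log_2K)$, and put

$$\epsilon_\ell=61m^2\theta_\ell\log_2(K/\theta_\ell)\to0.$$

If $b_j\in[0,\epsilon_j]$, then $|\Phi|\le(2+8m^2+\epsilon_j)R_j\le KR_j$ on $Y_j$.

Suppose such values $b_j$ are given for all $j>\ell$. For $j\ge\ell+\log_2(K/\theta_\ell)$ we have $|\Phi|\le\theta_\ell R_\ell$ on $Y_j$. Hence the values of $\Phi$ on $\{0\}\cup\bigcup_{j>\ell}Y_j$ are covered by at most $3m\log_2(K/\theta_\ell)$ intervals of length $2\theta_\ell R_\ell$. For (8), it suffices that each $\Phi(y)$, $y\in Y_\ell$, be at distance at least $4\theta_\ell R_\ell$ from these intervals. This excludes a set of values $b_\ell$ of measure at most

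$$2m\cdot3m\log_2(K/\theta_\ell)\cdot10\theta_\ell<\epsilon_\ell.$$

For any $N$ we can therefore set $b_j=0$ for $j>N$ and choose $b_N,\dots,b_0$ in turn, so that (8) holds for all $\ell\le N$. The sequences satisfying (8) for $\ell\le N$ form nested nonempty closed subsets of the compact space $\prod_j[0,\epsilon_j]$. Some sequence thus satisfies (8) for all $\ell$.

*The function.* Let $A$ and $B$ be the continuous functions on $(0,\infty)$ that equal $a_\ell$ and $b_\ell R_\ell$ on $J_\ell$ and are affine on each $G_\ell$. Put $\psi(0)=0$ and

$$\psi(x)=A(\|x\|)x_1+B(\|x\|),\qquad\Phi(x)=x_2-\psi(x).$$

The function $\psi$ is continuous, and it is affine for $\|x\|\ge R$. Almost everywhere on $S_\ell$,

$$\|\nabla\psi\|\le(2m+3)(a_\ell+a_{\ell+1}+b_\ell+b_{\ell+1}).$$

So $\psi$ is Lipschitz, and its Lipschitz constant on a ball about $0$ tends to zero with the radius. By (4) and (8), Proposition 5.1 applies with $v=e_1$ and $L=1$. On the resulting $f$, the method receives only the value zero.

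Fix $\lambda\in(0,1/2]$. For sufficiently small $x'$ and $t>0$, and for $|\sigma|\le1$,

$$|\Phi(x'+t(e_1+\sigma e_2))-\Phi(x')-t\sigma|\le2\lambda t.$$

By the intermediate value theorem, the two values of $\Phi$ agree for some $\sigma$ with $|\sigma|\le2\lambda$. The corresponding difference quotient of $f$ is $-1$. Since $\lambda$ is arbitrary, $f^\uparrow(0;e_1)\le-1$. ■

In Theorems 5.1, 5.2, and 6.1, the whole stalled sequence is refining. If its normalized poll directions are dense in the sphere, then all hypotheses of [11, Theorem 4.1] hold except the directional Lipschitz property.

### 6.2. One function for a class of methods

The previous construction does not apply to randomized methods. In the next one the iterates may move, but each of infinitely many obstacles costs them a reduction of the step size.

**Assumption 6.1.** *We have $n=2$ and $\gamma=1$, and there is no search step. After each successful iteration, $D_{k+1}=D_k$. For some $m\in\mathbb N$ and $\kappa\in(0,1]$, each $D_k$ consists of at most $m$ unit vectors and satisfies $\max_{d\in D_k}\langle d,w\rangle\ge\kappa\|w\|$ for all $w$.*

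The polling order, and the choice of the new set after an unsuccessful iteration, are arbitrary. They may be random or use complete knowledge of $f$.

**Theorem 6.2.** *For every non-Lipschitz modulus $\omega$ there is a coercive $f\in C^\omega$ on $\mathbb R^2$, with minimum value $0$, that has the following property. Given $m,\kappa,\beta_2,\rho$, there are a nonempty open set $U$ and $\bar\alpha>0$ such that every run satisfying Assumption 6.1, with $x_0\in U$ and $\alpha_0\le\bar\alpha$, has $f(x_k)>1$ for all $k$.*

*If such a run has infinitely many unsuccessful iterations, as it must when $\rho$ is a forcing function, then the corresponding iterates converge to a point $x_*$ with $f^\uparrow(x_*;v)<0$ for some $v$.*

**Proof:** Replacing $\omega(t)$ by $\min\{\omega(t),t+\sqrt t\}$, we may assume that $\omega(t)\le t+\sqrt t$. Let $M(h)$ be the right derivative of $\omega$ at $h$. Then $1\le M(h)\le\omega(h)/h$, and $M(h)\uparrow\infty$ as $h\downarrow0$.

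*The function.* For $j\ge1$ put

$$t_j=-1/j,\qquad\Lambda_j=t_{j+1}-t_j,\qquad N_j=\lfloor M(1/j)^{1/3}\rfloor.$$

Cut $[t_j,t_{j+1}]$ into $2N_j+1$ equal pieces. Define $\phi'$ to vanish outside $(-1,0)$ and at every $t_j$, to equal $iN_j^{-3/2}$ on the $2i$-th piece for $1\le i\le N_j$, and to interpolate affinely on the other pieces. On $[t_j,t_{j+1}]$ we have $0\le\phi'\le N_j^{-1/2}\to0$. Thus $\phi'$ is continuous and bounded. Let $\phi$ be its primitive with $\phi(0)=0$, and set

$$f(s,y)=|s-1|+\omega(|y-\phi(s)|).$$

This function is coercive, belongs to $C^\omega$, and has minimum value $0$.

Let $s<1$. A short step of length parameter $t$ from a nearby point $(s',y')$, along $(1,[\phi(s'+t)-\phi(s')]/t)$, decreases $f$ by $t$. Therefore

$$f^\uparrow\big((s,y);(1,\phi'(s))\big)\le-1\qquad(s<1). \tag{9}$$

*The initial data.* Choose $J\ge8$ with $N_{J-3}>\max\{m+m^2,\,200^2,\,4/\kappa^2\}$. Choose $\bar\alpha$ so that $\rho(t)\le t$ on $(0,\bar\alpha]$ and the numbers $\bar\alpha_j=\bar\alpha\beta_2^{\,j-J}$ satisfy

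$$\omega(2\bar\alpha_j)\le\frac{\Lambda_j}{100N_j}\qquad(j\ge J). \tag{10}$$

This is possible because $\omega(t)\le t+\sqrt t$ and $N_j\le1+\sqrt j$. Let

$$U=\{(s,y):\ s<t_J,\ f(s,y)<1-t_{J-2}\}.$$

Write $x_k=(s_k,y_k)$ and $z_k=y_k-\phi(s_k)$.

*Step 1: if iteration $k$ is unsuccessful and $s_k<0$, then $|z_k|\le2\alpha_k$.*

From $f(x_k)<1-t_{J-2}$ we get $s_k>t_{J-2}$ and $|z_k|<1/(J-2)$. All poll points therefore lie in $\{s\ge t_{J-3}\}$, where $\phi'\le\kappa/2$.

Suppose $|z_k|>2\alpha_k$, and take $d\in D_k$ with $\operatorname{sign}(z_k)\,d_2\le-\kappa$. The step $\alpha_kd$ keeps the sign of $z_k$ and reduces $|z_k|$ by at least $\kappa\alpha_k/2$. Since $M(1/(J-2))>4/\kappa$, it reduces $f$ by more than $2\alpha_k-\alpha_k\ge\rho(\alpha_k)$. The iteration is then successful.

*Step 2: crossing $[t_j,t_{j+1}]$ costs an unsuccessful iteration.*

Let $\tau_j$ be the first index with $s_k\ge t_j$. We show by induction on $j\ge J$ that, if $\tau_j$ is finite,

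$$\alpha_{\tau_j}\le\bar\alpha_j,\qquad f(x_{\tau_j})\le1-t_{j-2}. \tag{11}$$

This holds for $j=J$. Assume it for $j$, and let $\tau_{j+1}$ be finite. For $\tau_j\le k<\tau_{j+1}$, (11) gives

$$|z_k|\le\omega(|z_k|)\le t_{j+1}-t_{j-2}\le4\Lambda_j\le1/j. \tag{12}$$

Let $i$ be the smallest index such that $s_k\ge t_j$ for all $i\le k\le\tau_{j+1}$. Then $i\ge\tau_j\ge1$ and $s_{i-1}<t_j$. Iteration $i-1$ is successful, so $\alpha_{i-1}=\alpha_i\le\bar\alpha_j$. By (10), $s_i$ lies in the first piece of $[t_j,t_{j+1}]$. In particular, $\tau_j\le i<\tau_{j+1}$.

Suppose that iterations $i,\dots,\tau_{j+1}-1$ are all successful. They then share one poll set $D$ and one step size $\alpha\le\bar\alpha_j$. The set $D\cup(D+D)$ has fewer than $N_j$ elements. The slope of each lies at distance less than $N_j^{-3/2}/2$ from at most one of the $N_j$ constant values of $\phi'$. So there is an even-numbered piece $I$, on which $\phi'=\sigma$, such that

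$$|w_2-\sigma w_1|\ge\tfrac12N_j^{-3/2}|w_1|\qquad\text{for all }w\in D\cup(D+D).$$

The iterates cross $I$. Hence some block of consecutive iterates has $s_k\in I$ throughout and advances in $s$ by at least $|I|-2\alpha$. Along this block, the increments of $(s_k,z_k)$ belong to $\{\alpha(d_1,d_2-\sigma d_1):d\in D\}$, and $\omega(|z_k|)-s_k$ decreases. By (12), Proposition A.1 applies with $h=1/j$ and $\lambda=N_j^{3/2}/2$. It yields

$$\frac{\Lambda_j}{3N_j}\le|I|\le\frac{40\Lambda_j}{N_j^{3/2}}+4\alpha\le\Big(\frac15+\frac1{50}\Big)\frac{\Lambda_j}{N_j},$$

which is false.

Therefore some iteration $k$ with $i\le k<\tau_{j+1}$ is unsuccessful, and $\alpha_{\tau_{j+1}}\le\bar\alpha_{j+1}$. By Step 1 and (10),

$$f(x_k)\le1-t_j+\omega(2\bar\alpha_j)\le1-t_{j-1}.$$

This proves (11) for $j+1$.

*Step 3: conclusion.*

If some $s_k\ge0$, then all the indices $\tau_J<\tau_{J+1}<\cdots$ are at most $k$, which is impossible. So $s_k<0$ and $f(x_k)>1$ for all $k$.

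If there are infinitely many unsuccessful iterations, then $\alpha_k\to0$, and $z_k\to0$ along them by Step 1. Along these iterations, $s_k=1-f(x_k)+\omega(|z_k|)$ converges to some $s_*\le0$. The iterates thus converge to $(s_*,\phi(s_*))$, where (9) applies. ■

For the retained-basis method with $\gamma=1$, every unit vector is almost surely a refining direction at this limit. If $\omega$ also satisfies (O), Theorem 4.1 shows that $f_R^\circ(x_*;\cdot)\ge0$ almost surely. The two notions of stationarity then differ at the very point that the method finds.

The same estimate shows that, in the plane, the necessity of (O) does not depend on starting exactly at the bottom of a valley.

**Proposition 6.1.** *Let $n=2$ and suppose that (O) fails. There is a coercive $f\in C^\omega$ with the following property. For each $\varepsilon>0$, if $\alpha_0$ is small enough and $\|x_0\|\le\alpha_0$, then with probability at least $1-\varepsilon$ all limit points of the retained-basis method with $\gamma=1$ satisfy $f_R^\circ(x_*;e_1)=-1$.*

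**Proof:** Replace $\omega$ as in the previous proof; (O) still fails. Take $f(s,y)=|s-1|+\omega(|y|)$. Put $h_\ell=2\alpha_0\beta_2^{\ell-1}$ and $H_\ell=4\omega(h_\ell)$. Let stage $\ell\ge0$ consist of the iterations that use the $\ell$-th poll set $D$ drawn. Its step size $\alpha$ is at most $\alpha_0\beta_2^\ell$.

Call the stage *regular* if $M(H_\ell)|w_2|\ge5|w_1|$ for all $w\in D\cup(D+D)$. By (3), it is irregular with probability $O(1/M(H_\ell))$. For $t\le1$ we have $\omega(t^2/16)\le\omega(t)/2$, so concavity gives $1/M(t^2/16)\le2r(t)$, where $r(t)=t/\omega(t)$. For small $\alpha_0$ we have $H_\ell\le8\sqrt{h_\ell}$, and hence

$$\sum_\ell\frac1{M(H_\ell)}\le2\sum_\ell r\big(12h_\ell^{1/4}\big).$$

The right side tends to zero with $\alpha_0$, because $r$ is nondecreasing and $\int_0^1r(t)\,dt/t<\infty$. We can thus choose $\alpha_0$ so that all stages are regular with probability at least $1-\varepsilon$. We also require $M(H_0)>4\sqrt2$, $\rho(t)\le t$ on $(0,\alpha_0]$, and $\alpha_0+3\sum_\ell\omega(h_\ell)\le1/2$.

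Suppose all stages are regular. We show inductively that stage $\ell$ starts with $|y|\le h_\ell$ and never advances $s$ by more than $2\omega(h_\ell)$. At a first violation of the latter bound, the advance would be at most $3\omega(h_\ell)$, so $|y|\le H_\ell$ up to that time. Proposition A.1 with $\lambda=5$ would then bound the advance by $\omega(h_\ell)+2\alpha\le2\omega(h_\ell)$, a contradiction. As in Step 1, now with $\kappa=1/\sqrt2$, the stage ends with $|y|\le2\alpha\le h_{\ell+1}$.

All iterates therefore lie in $\{s\le1/2\}$, where $f_R^\circ(\cdot\,;e_1)=-1$. ■

## 7. Final remarks

The directional Lipschitz hypothesis of [11] has a different status for each of the three derivatives that it makes equal. It is not needed for $f^{\circ\circ}$. For $f_R^\circ$ and value-blind methods satisfying Assumption 2.1, the Lipschitz modulus can be relaxed exactly as far as (O). For $f^\uparrow$ and the methods of Section 6, it cannot be relaxed at all.

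Three questions remain open. We do not know whether the logarithm in (6) is necessary. For moduli satisfying (O), our only lower bound on $f^\uparrow$ for randomized methods is planar and excludes step expansion, so it does not cover LTMADS. Finally, outside Assumption 6.1 we have no lower bound for randomized methods that use the values at rejected points, which might learn the direction of a valley from those values.

## Appendix A

The next estimate bounds the progress of a descent path along a steep straight valley. It assumes that no step, and no sum of two steps, is nearly parallel to the valley. Sums are needed because a path may zigzag across the bottom. As before, $M(h)$ is the right derivative of $\omega$ at $h$.

**Proposition A.1.** *Let $h,\alpha>0$ and $\lambda\ge5$. Let $S\subset\mathbb R^2$ satisfy $|\xi|\le\alpha$ for all $(\xi,\zeta)\in S$, and*

$$M(h)|\zeta|\ge\lambda|\xi|\qquad\text{for all }(\xi,\zeta)\in S\cup(S+S).$$

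*Let $(s_i,z_i)$, $0\le i\le N$, be a path with increments in $S$, such that $|z_i|\le h$ and $\omega(|z_i|)-s_i$ is nonincreasing. Then*

$$s_N-s_0\le\frac5\lambda\,\omega(|z_0|)+2\alpha.$$

**Proof:** Put $g_i=\omega(|z_i|)$ and $V_i=s_i+5g_i/\lambda$. By hypothesis,

$$g_{i+1}-g_i\le s_{i+1}-s_i. \tag{13}$$

Call $\{z\ge0\}$ and $\{z<0\}$ the two sides. If $z_i$ and $z_j$ are on the same side, concavity gives

$$|g_i-g_j|\ge M(h)|z_i-z_j|. \tag{14}$$

Consider a step that does not change sides. By (14), $|g_{i+1}-g_i|\ge\lambda|s_{i+1}-s_i|$. Together with (13), this forces

$$g_i-g_{i+1}\ge\lambda|s_{i+1}-s_i|. \tag{15}$$

Such a step does not increase $V$.

Now let $i\to i+1$ and $j\to j+1$, with $i<j$, be successive changes of side. Put $A=g_{i+1}-g_j$ and $B=g_i-g_{j+1}$. By (15), $A\ge0$ and $s_j-s_{i+1}\le A/\lambda$. The sum $(\xi,\zeta)$ of the two crossing steps has

$$\zeta=(z_{i+1}-z_j)+(z_{j+1}-z_i).$$

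Hence (14) gives $\lambda|\xi|\le A+|B|$. Applying (13) to both steps gives $A-B\le\xi$, and so

$$\lambda(A-B)\le A+|B|.$$

This rules out $B<0$, and then implies $A\le2B$. It follows that

$$s_{j+1}-s_i\le\xi+\frac A\lambda\le\frac{2A+B}{\lambda}\le\frac{5B}{\lambda},$$

that is, $V_{j+1}\le V_i$.

Pair the first change of side with the second, the third with the fourth, and so on. At most one remains unpaired, and by (13) it increases $V$ by at most $\alpha+5\alpha/\lambda\le2\alpha$. Hence $s_N\le V_N\le V_0+2\alpha$. ■
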